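# A short proof of the continuity and uniqueness of the value function of a hybrid control problem with a target set

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the discounted hybrid control problem of Ho, O and Hwang, in which the state flows and jumps until it reaches a target set. The dynamics, the running cost and the autonomous jump cost are bounded and Lipschitz, and the transition map is Lipschitz. The jump costs have a positive lower bound, and the usual separation and transversality conditions hold.

We prove that the value function $V$ is bounded and uniformly continuous, and that it is the only bounded continuous viscosity solution of the associated quasi-variational inequality. The continuity proof follows two trajectories only up to their first jump, and it needs no semicontinuity hypothesis on $V$.

If the terminal cost and the controlled jump cost are Hölder continuous, so is $V$. Two examples show that the Hölder continuity originally asserted can fail when either cost is only uniformly continuous.

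## 1. Introduction

In a hybrid control system the motion governed by a differential equation is interrupted by jumps. In [6], Branicky, Borkar and Mitter formulated the model used here. A jump is compulsory on a set $A$ and optional on a set $C$, and every jump ends in a set $D$. Related models were treated by dynamic programming in [5] and [9].

In [7], Dharmatti and Ramaswamy established continuity and uniqueness for the infinite horizon problem. Their continuity proof, as described in [8], follows two neighbouring trajectories through all their jumps and adds up the differences of the costs.

In [3], Barles, Dharmatti and Ramaswamy allowed unbounded costs and gave a more direct comparison argument. For continuity in infinite horizon they refer to the method of [7]. In finite horizon they also indicate a route through semicontinuous envelopes, which needs a comparison theorem for discontinuous solutions and gives no modulus of continuity.

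In [8], Ho, O and Hwang added a target set $\Gamma$ with a terminal cost $h$. Their Theorem 4 states that $V$ is bounded, and locally Hölder continuous outside $\Gamma$ if it is lower semicontinuous on $\partial\Gamma$. Their Theorems 6 and 7 characterize $V$ as the unique viscosity solution. The continuity proof again uses an induction over the jumps. Trajectories that never reach $\Gamma$, the viscosity property and most of the comparison argument are referred to [7].

In this paper we give a self-contained proof of boundedness, continuity and the characterization, without the semicontinuity hypothesis. The Hölder assertion is false as printed in [8]. We replace it by an explicit modulus of continuity, which is of Hölder type when $h$ and the controlled jump cost are Hölder continuous.

The simplification is to estimate the modulus of continuity $m$ of $V$ in terms of itself. Run two close trajectories for a fixed time, or until their first jump or arrival.

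- If they arrive at $\Gamma$, the comparison ends.
- At a controlled jump both can choose the same destination, and again the comparison ends.
- If nothing happens, we gain a discount factor $\kappa<1$.
- After an autonomous jump both are far from $A$, so one of the first three cases comes next.

This gives
$$m(r)\le c_1r+\omega(Qr)+\kappa\, m(Qr),$$
where $c_1,Q$ are constants and $\omega$ is a modulus for the terminal and controlled jump costs. Continuity follows on letting $r\to0$. We do not estimate later hitting times, count jumps, or split the cost over interlacing time intervals. Finite and infinite reach times are treated together.

Several ingredients are known. Lemma 2 is the classical hitting time estimate (compare [2, Chapter IV] and [8, Lemma 1]). It is familiar in impulse control [4] that the jump operator inherits regularity from the jump cost. Hybrid problems are read as exit time problems in, for example, [1]. Section 4 is the standard argument of [2], and Section 5 adapts the method of [3, Theorem 4.1]. What we believe to be new is the reduction of continuity to the inequality above, together with the examples. No result of these works is used without proof.

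The plan is as follows. Section 2 describes the problem and the assumptions. Section 3 proves continuity, Section 4 derives the quasi-variational inequality, and Section 5 proves uniqueness.

## 2. Mathematical preliminaries

The state space $\Omega$ is the disjoint union of countably many closed sets $\Omega_i\subset\mathbb R^{d_i}$. We regard the index $i$ as part of the point $x$, and put $|x-z|=+\infty$ for points of different spaces. We are given closed sets $A_i,C_i,D_i\subset\Omega_i$, with unions $A,C,D$, and a closed target set $\Gamma$ in one of the spaces. Boundaries and interiors are taken in $\mathbb R^{d_i}$.

Between jumps the state obeys
$$\dot y(t)=f(y(t),u(t)),\qquad y(0)=x,\tag{2.1}$$
where $u$ is measurable with values in a compact metric space $U$. There are three kinds of *events*.

- At $y\in A$ the controller must choose $v$ in a control set $V_1$, pay $C_a(y,v)$, and jump to $g(y,v)\in D$.
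- At $y\in C$ the controller may choose $y'\in D$, pay $C_c(y,y')$, and jump to $y'$.
- At $y\in\Gamma$ the controller pays $h(y)$ and the process stops.

A *strategy* consists of $u$ and all these choices. Successive jumps may occur at the same instant, but only finitely many occur in bounded time. Let $\bar t\le\infty$ be the reach time of $\Gamma$, and let $\tau_k$ and $\xi_k$ ($k\ge1$) be the times of the autonomous and controlled jumps, made from the points $x_k$ and $z_k$ respectively. With $\lambda>0$, the cost is
$$J=\int_0^{\bar t}K(y,u)e^{-\lambda t}dt+\sum_k C_a(x_k,v_k)e^{-\lambda\tau_k}+\sum_k C_c(z_k,z_k')e^{-\lambda\xi_k}+e^{-\lambda\bar t}h(y(\bar t)).$$
The last term is zero if $\bar t=\infty$. The value function $V(x)$ is the infimum of $J$ over the strategies starting at $x$. Since $V=h$ on $\Gamma$, we work on $X=\Omega\setminus\operatorname{int}\Gamma$.

We make the following assumptions. All constants are positive and independent of $i$.

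($H_1$) $\partial\Omega_i\subset A_i$ for all $i$, and $\partial\Gamma$ is compact.

($H_2$) $f$ and $K$ are continuous, $|f|\le F$ and $|K|\le K_0$. They are Lipschitz in $x$ with constants $L$ and $K_1$.

($H_3$) (transversality) Each of $A_i$, $C_i$, $\Gamma$ has an outward unit normal $\eta(p)$ at every boundary point $p$, and $f(p,a)\cdot\eta(p)\le-2\xi_0$ for all $a\in U$.

($H_4$) (separation) The distances between any two of $A,C,\Gamma$, and the distance from $D$ to $A\cup\Gamma$, are at least $\beta$.

($H_5$) $g$ and $C_a$ are Lipschitz in $x$ with constants $G\ge1$ and $C_1$, and $|C_a|\le C_0$.

($H_6$) $h$ is continuous and nonnegative. The cost $C_c(x,x')$ is uniformly continuous in $x$, uniformly in $x'$. Moreover $C_a,C_c\ge C'>0$.

*Remark 1. These conditions are contained in ($A_1$)–($A_{12}$) of [8], read as they are used there. That paper works with one constant $\xi_0$ for all spaces. Its lower bound $C'$ for the jump costs is positive, since the proof of its Theorem 7 takes $0<k<C'/2$. Both conventions are explicit in [3]; see also Remarks 2 and 3 below. Some sign condition on $C_c$ is necessary, because jumps back and forth at cost $-1$ give $V=-\infty$. We do not need the triangle inequality for $C_c$ or the compactness of $A_i$ and $C_i$.*

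We write $y_x(t,u)$ for the solution of (2.1) *without jumps*, and call it the flow. By ($H_1$) and ($H_2$) it is defined up to the first time $s_x(u)\in[0,\infty]$ at which it lies in $A\cup\Gamma$. Its running cost is
$$R_x(t,u)=\int_0^tK(y_x(s,u),u(s))e^{-\lambda s}ds .$$

For a bounded function $w$ on $X$, one operator describes all three events:
$$\Psi w(x)=\begin{cases}Mw(x):=\inf_{v\in V_1}\{C_a(x,v)+w(g(x,v))\}&x\in A,\\ Nw(x):=\inf_{x'\in D}\{C_c(x,x')+w(x')\}&x\in C,\\ h(x)&x\in\partial\Gamma,\\ +\infty&\text{otherwise.}\end{cases}$$

By ($H_1$) and ($H_6$), the functions $h|_{\partial\Gamma}$ and $C_c(\cdot,x')$, $x'\in D$, have a common nondecreasing modulus of continuity $\omega$, with values in $[0,\infty]$ and $\omega(0^+)=0$. The destinations available on $C$ do not depend on the point of departure. Hence, for every bounded $w$,
$$\Psi w(p)\le\Psi w(p')+\omega(r)\quad\text{if }|p-p'|\le r\text{ and either }p,p'\in C\text{ or }p,p'\in\partial\Gamma.\tag{2.2}$$

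## 3. Continuity of the value function

While the flows are defined, ($H_2$) and Gronwall's inequality give
$$|y_x(t,u)-y_z(t,u)|\le e^{Lt}|x-z|,\qquad|y_x(t,u)-y_x(t',u)|\le F|t-t'|.\tag{3.1}$$
We assume ($H_1$)–($H_6$) throughout, and fix the constants
$$T=\frac\beta F,\qquad\kappa=e^{-\lambda T},\qquad\delta_0=\min\Big\{\beta,\frac{\xi_0}L\Big\},\qquad P=e^{LT}\Big(1+\frac F{\xi_0}\Big),$$
$$B=\frac{K_0}\lambda+\frac{C_0}{1-\kappa}+\max_{\partial\Gamma}h .$$

The first lemma contains all the dynamic programming that we need.

**Lemma 1:** We have $|V|\le B$ and $V\le\Psi V$ on $X$, and $V=\Psi V$ on $A\cup\partial\Gamma$. For every $x\in X$, every $u$ and every finite $t\le s_x(u)$,
$$V(x)\le R_x(t,u)+e^{-\lambda t}V(y_x(t,u)).\tag{3.2}$$
For every $x\in X$ and $\varepsilon>0$ there are $u$ and $\tau\in[0,s_x(u)]$ such that
$$V(x)+\varepsilon\ge R_x(t,u)+e^{-\lambda t}V(y_x(t,u))\quad\text{for all finite }t\le\tau,\tag{3.3}$$
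and such that, if $\tau<\infty$, then $y_x(\tau,u)\in A\cup C\cup\Gamma$ and
$$V(x)+\varepsilon\ge R_x(\tau,u)+e^{-\lambda\tau}\Psi V(y_x(\tau,u)).\tag{3.4}$$

**(Proof)** Every jump ends in $D$, so autonomous jumps are at least $T$ apart in time. Thus the terms of $J$ other than the controlled jump costs have total absolute value at most $B$. Controlled jumps are optional and have positive cost, so $|V|\le B$.

An initial piece of flow, or an initial jump, can be continued by any strategy from its end point. This gives (3.2) and $V\le\Psi V$. On $A\cup\partial\Gamma$ every strategy begins with an event, so equality holds there.

Finally, take a strategy of cost at most $V(x)+\varepsilon$. Let $u$ be its control and $\tau\le\infty$ the time of its first event. Its part from a time $t\le\tau$ onwards is a strategy starting at $y_x(t,u)$, which gives (3.3). For $t=\tau$ that part begins with an event, which gives (3.4). □

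**Lemma 2:** Let $E$ be one of $A,C,\Gamma$, and let $x\in X$ satisfy $d(x,E)\le\delta<\delta_0$. For every $u$ the flow from $x$ reaches $E$ by time $\delta/\xi_0$, without first meeting either of the other two sets.

**(Proof)** Write $y(t)=y_x(t,u)$ and $d(t)=d(y(t),E)$. Both are Lipschitz. Take a time $t$ at which $d(t)>0$, $d$ is differentiable and (2.1) holds. Let $p$ be a point of $E$ nearest to $y(t)$, so that $y(t)-p=d(t)\eta(p)$. The function $s\mapsto|y(s)-p|-d(s)$ has a minimum at $s=t$, and therefore
$$d'(t)=f(y(t),u(t))\cdot\eta(p)\le-2\xi_0+Ld(t).$$
Thus $d'\le-\xi_0$ almost everywhere while $0<d<\delta_0$. So $d$ decreases and stays below $\beta$, the flow avoids the other two sets by ($H_4$), and $d$ vanishes by time $\delta/\xi_0$. □

For $E\subset X$ define, with $\sup\emptyset=0$,
$$m_E(r)=\sup\{V(x)-V(z):x,z\in E,\ |x-z|\le r\},\qquad m=m_X .$$
These functions are nondecreasing, with values in $[0,2B]$. Since $V=MV$ on $A$, using the same $v$ at both points gives
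$$m_A(r)\le C_1r+m_D(Gr).\tag{3.5}$$

The next theorem is the only place where two trajectories are compared.

**Theorem 1:** Assume ($H_1$)–($H_6$). There is a constant $c$ such that, for all $r>0$,
$$m(r)\le cr+\max\{\kappa\,m(Pr),\ \omega(Pr),\ m_A(Pr)\},\tag{3.6}$$
$$m_D(r)\le cr+\max\{\kappa\,m(Pr),\ \omega(Pr)\}.\tag{3.7}$$

**(Proof)** Let $x,z\in X$ with $|x-z|\le r$, and put
$$\delta=e^{LT}r,\qquad c=e^{LT}\Big(K_1T+\frac{K_0+\lambda B}{\xi_0}+\frac{2B}{\delta_0}\Big).$$
If $\delta\ge\delta_0$, then $V(x)-V(z)\le2B\le cr$. So we suppose $\delta<\delta_0$.

Given $\varepsilon>0$, take $u$ and $\tau$ from Lemma 1 for the point $z$. We use this $u$ for both flows and drop it from the notation. Let $\sigma=\min\{T,\tau,s_x\}$. By (3.1),
$$|y_x(\sigma)-y_z(\sigma)|\le\delta,\qquad|R_x(\sigma)-R_z(\sigma)|\le K_1T\delta.\tag{3.8}$$

Case 1: $\sigma=T$. Subtracting (3.3) for $z$ from (3.2) for $x$, at time $T$, we get
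$$V(x)-V(z)-\varepsilon\le K_1T\delta+\kappa\,m(\delta)\le cr+\kappa\,m(Pr).$$

Case 2: $\sigma<T$. We claim that $\tau$ is finite, and that there are a time $\tau'\le s_x$ and a set $E\in\{A,C,\Gamma\}$ with
$$p:=y_x(\tau')\in E,\qquad p':=y_z(\tau)\in E,\qquad\min\{\tau,\tau'\}=\sigma,\qquad|\tau-\tau'|\le\delta/\xi_0 .$$

If $\sigma=\tau$, let $E$ be the set containing $y_z(\tau)$. Lemma 2, applied at $y_x(\sigma)$, provides $\tau'$.

Otherwise $\sigma=s_x<\tau$. Put $\tau'=\sigma$, and let $E\in\{A,\Gamma\}$ contain $y_x(\sigma)$. By Lemma 2 the flow from $y_z(\sigma)$ reaches $E$ within time $\delta/\xi_0$, and meets neither of the other sets on the way. Hence $\sigma<\tau\le s_z\le\sigma+\delta/\xi_0$, and the point $y_z(\tau)\in A\cup C\cup\Gamma$ must lie in $E$. This proves the claim.

By (3.1) and (3.8) we have $|p-p'|\le\delta+F\delta/\xi_0=Pr$. Subtract (3.4) for $z$ from (3.2) for $x$ at time $\tau'$. Using (3.8), $|K|\le K_0$ and $|V|\le B$, we obtain
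$$V(x)-V(z)-\varepsilon\le K_1T\delta+(K_0+\lambda B)|\tau-\tau'|+e^{-\lambda\tau}\big(V(p)-\Psi V(p')\big).$$
The first two terms add up to at most $cr$. If $E$ is $C$ or $\Gamma$, the last term is at most $\omega(Pr)$, by $V\le\Psi V$ and (2.2). If $E=A$, it is at most $m_A(Pr)$, because $\Psi V(p')=V(p')$. Letting $\varepsilon\to0$ proves (3.6).

Now let $x,z\in D$. In Case 2 one of $p,p'$ is reached at time $\sigma<T$, so its distance from $D$ is less than $FT=\beta$. Therefore $E\ne A$, which proves (3.7). □

**Theorem 2:** Assume ($H_1$)–($H_6$). Then $V$ is bounded and uniformly continuous on $X$. There are constants $c_2,\theta>0$ such that
$$|V(x)-V(z)|\le c_2\Big(|x-z|^\theta+\omega\big(|x-z|^{1/2}\big)\Big)\quad\text{for }x,z\in X,\ |x-z|\le1.\tag{3.9}$$
In particular, $V$ is Hölder continuous on $X$ if $h|_{\partial\Gamma}$ and the functions $C_c(\cdot,x')$ are Hölder continuous with a common exponent and constant.

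**(Proof)** Boundedness is part of Lemma 1. Put $Q=GP^2>1$. By (3.5) and (3.7),
$$m_A(Pr)\le(C_1+cG)Pr+\max\{\kappa\,m(Qr),\omega(Qr)\}.$$
Inserting this in (3.6), with $c_1=c+(C_1+cG)P$, gives
$$m(r)\le c_1r+\omega(Qr)+\kappa\,m(Qr)\qquad(r>0).\tag{3.10}$$
As $r\to0$ we get $m(0^+)\le\kappa\,m(0^+)$. Since $m$ is bounded and $\kappa<1$, it follows that $m(0^+)=0$. This is uniform continuity.

For the rate, apply (3.10) $n$ times:
$$m(r)\le\frac{c_1Q^nr+\omega(Q^nr)}{1-\kappa}+2B\kappa^n .$$
For $0<r\le1$ choose $n\ge0$ with $Q^n\le r^{-1/2}<Q^{n+1}$. Then $Q^nr\le r^{1/2}$ and $\kappa^{n+1}\le r^{\lambda T/(2\ln Q)}$. This gives (3.9) with $\theta=\frac12\min\{1,\lambda T/\ln Q\}$. □

So the lower semicontinuity on $\partial\Gamma$ assumed in [8] holds automatically. We now show that neither of the two Hölder conditions in Theorem 2 can be omitted.

Let $\Delta$ be the closed unit disc of $\mathbb R^2$, let $\lambda=1$, and let $f(x,a)=-x/\max\{1,|x|\}$. This field is bounded and Lipschitz, and $f\cdot\eta=-1$ on $\partial\Delta$. For $x=(x_1,x_2)\in\Delta$ put
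$$k(x)=\frac1{1-\ln|x_2|}\quad(x_2\ne0),\qquad k(x)=0\quad(x_2=0).$$
The function $k$ is continuous, and $0\le k\le1$.

**Example 1:** Take one space $\mathbb R^2$ without jump sets, with $\Gamma=\Delta$, $K=0$ and $h=k$. Then
$$V(x)=e^{1-|x|}k(x/|x|)\qquad(|x|\ge1).$$
All hypotheses of [8, Theorem 4] hold, including lower semicontinuity. On the circle $|x|=2$ we have $V(x)=e^{-1}/(1-\ln|x_2/2|)$ for $x_2\neq0$, while $V(2,0)=0$. So $V$ satisfies no Hölder condition at $(2,0)$. Jump sets can be placed in further spaces without changing $V$ on this one.

**Example 2:** In Example 1 replace $h$ by $0$, so that $V=0$ on that plane, and let $D$ consist of its point $(2,0)$. Add a second plane with the same $f$, and with $C=\Delta$, $K=3$ and $C_c(x,x')=1+k(x)$.

From a point $x\in\partial\Delta$ of the second plane, jumping at time $t$ costs $3-e^{-t}(2-k(e^{-t}x))$ in total, and never jumping costs $3$. The derivative in $t$ is $e^{-t}(2-k-k^2)\ge0$, so an immediate jump is optimal. Hence on the second plane
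$$V(x)=3-e^{1-|x|}\big(2-k(x/|x|)\big)\qquad(|x|\ge1),$$
and again $V$ satisfies no Hölder condition at $(2,0)$.

*Remark 2. Continuity persists if $\xi_0$ depends on $i$, provided that $g$ maps each $A_i\times V_1$ into a single $D_j$, as in ($A_3$) of [8]. Indeed, (3.5)–(3.7) then hold space by space, with $c$ and $P$ depending on the space. Letting $r\to0$ shows that the numbers $a_i=m_{X\cap\Omega_i}(0^+)\le2B$ satisfy $a_i\le\kappa\sup_ja_j$, so they all vanish. Sections 4 and 5 use transversality only through the continuity of $V$.*

## 4. Dynamic programming and the quasi-variational inequality

The set $O=\Omega\setminus(A\cup\Gamma)$ is open in each $\mathbb R^{d_i}$, by ($H_1$). The Hamiltonian
$$H(x,p)=\frac1\lambda\sup_{a\in U}\{-K(x,a)-f(x,a)\cdot p\}$$
is continuous, by ($H_2$). The quasi-variational inequality of [8] is
$$\begin{cases}w-Mw=0&\text{on }A,\\ \max\{w-Nw,\ w+H(x,\nabla w)\}=0&\text{on }C,\\ w+H(x,\nabla w)=0&\text{on }O\setminus C,\\ w-h=0&\text{on }\partial\Gamma.\end{cases}\tag{4.1}$$
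The relations without derivatives are understood pointwise. For a bounded continuous function $w$ on $X$ and $C^1$ test functions $\varphi$, the viscosity inequalities read as follows.

- $w$ is a *subsolution* if $w\le\Psi w$ on $X$, and $w(x)+H(x,\nabla\varphi(x))\le0$ at every local maximum $x\in O$ of $w-\varphi$.
- $w$ is a *supersolution* if $w\ge\Psi w$ on $A\cup\partial\Gamma$, and $w(x)+H(x,\nabla\varphi(x))\ge0$ at every local minimum $x\in O$ of $w-\varphi$ with $w(x)<\Psi w(x)$.

A *solution* is a function that is both.

**Theorem 3:** Assume ($H_1$)–($H_6$). Then $V$ is a viscosity solution of (4.1).

**(Proof)** Theorem 2 gives continuity, and Lemma 1 gives the pointwise relations. Let $x\in O$ and let $\varphi$ be a test function with $\varphi(x)=V(x)$. For small $t>0$, any $u$, and $y=y_x(\cdot,u)$,
$$\varphi(x)-R_x(t,u)-e^{-\lambda t}\varphi(y(t))=\int_0^te^{-\lambda s}\big[\lambda\varphi(y)-K(y,u)-f(y,u)\cdot\nabla\varphi(y)\big]ds.\tag{4.2}$$

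Suppose $V\le\varphi$ near $x$. By (3.2) the left side is nonpositive for every constant control $a$. Divide by $t$, let $t\to0$, and take the supremum over $a$. This gives $V(x)+H(x,\nabla\varphi(x))\le0$.

Now suppose $V\ge\varphi$ near $x$ and $V(x)<\Psi V(x)$. The function $\Psi V$ is lower semicontinuous on $O$, by (2.2) and because $C$ is closed. So there are $\gamma>0$ and a ball in $O$ around $x$ on which $V\ge\varphi$ and $\Psi V\ge V+\gamma$. Let $t$ be so small that all flows from $x$ stay in this ball up to time $t$, and that $t^2<\gamma e^{-\lambda t}$.

Take $u$ and $\tau$ from Lemma 1 with $\varepsilon=t^2$. If $\tau\le t$, then (3.4) and (3.2) give $V(x)+t^2\ge V(x)+\gamma e^{-\lambda t}$, which is false. Hence $\tau>t$, and by (3.3) the left side of (4.2) is at least $-t^2$. Therefore
$$-t^2\le\lambda\int_0^te^{-\lambda s}\big[\varphi(y)+H(y,\nabla\varphi(y))\big]ds .$$
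Here $|y(s)-x|\le Ft$ whatever $u$ is. Dividing by $t$ and letting $t\to0$ gives $V(x)+H(x,\nabla\varphi(x))\ge0$. □

## 5. Uniqueness

Following [3], we multiply the subsolution by a number $\mu<1$. This keeps the near-maximum points away from all three kinds of events, and only the usual doubling of variables remains.

**Theorem 4:** Assume ($H_1$)–($H_6$). Let $w_1$ be a subsolution and $w_2$ a supersolution of (4.1), both bounded and continuous on $X$. Then $w_1\le w_2$. Consequently $V$ is the unique bounded continuous viscosity solution of (4.1).

**(Proof)** Fix $\mu\in(0,1)$, and put $W=\mu w_1-w_2$ and $S=\sup_XW$. It suffices to prove $\lambda S\le(1-\mu)K_0$ and then let $\mu\to1$. We may suppose $S>0$. Put $\gamma=\min\{S,(1-\mu)C'\}$.

We first show that
$$w_2(x)\ge\Psi w_2(x)\quad\Longrightarrow\quad W(x)\le S-\gamma.\tag{5.1}$$
Such a point $x$ lies in $A\cup C\cup\partial\Gamma$. If $x\in\partial\Gamma$, then $W(x)\le(\mu-1)h(x)\le0\le S-\gamma$. If $x\in A\cup C$, then every jump from $x$, with cost $b\ge C'$ and destination $x'$, satisfies
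$$\mu w_1(x)\le\mu b+\mu w_1(x')\le b+w_2(x')+S-(1-\mu)C'.$$
The infimum over these jumps gives $\mu w_1(x)\le\Psi w_2(x)+S-\gamma$, and (5.1) follows.

By (5.1), we have $w_2<\Psi w_2$ on the set $Z=\{W>S-\gamma\}$. Hence $Z$ is an open subset of $O$, and both differential inequalities apply on it.

Let $0<\alpha<\gamma$. Choose $\bar x$ with $W(\bar x)>S-\alpha$, say $\bar x\in\Omega_i$. Put $\rho(x)=\sqrt{1+|x-\bar x|^2}-1$, so that $\rho\ge0$ and $|\nabla\rho|\le1$. On the closed set $(X\cap\Omega_i)^2$ the function
$$\Phi(x,z)=\mu w_1(x)-w_2(z)-\frac{|x-z|^2}{2\varepsilon}-\alpha\rho(x)$$
attains its maximum at some point $(x_\varepsilon,z_\varepsilon)$. This maximum is at least $\Phi(\bar x,\bar x)>S-\alpha$.

Thus $\rho(x_\varepsilon)$ and $|x_\varepsilon-z_\varepsilon|^2/\varepsilon$ stay bounded as $\varepsilon\to0$. Along a sequence, $x_\varepsilon$ and $z_\varepsilon$ converge to one point $\hat x$, and $W(\hat x)\ge S-\alpha$. So both eventually lie in $Z$. Moreover, $\Phi(x_\varepsilon,z_\varepsilon)\ge\Phi(x_\varepsilon,x_\varepsilon)$ gives
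$$\frac{|x_\varepsilon-z_\varepsilon|^2}{2\varepsilon}\le w_2(x_\varepsilon)-w_2(z_\varepsilon)\to0 .$$

With $p=(x_\varepsilon-z_\varepsilon)/\varepsilon$, the viscosity inequalities are
$$w_1(x_\varepsilon)+H\Big(x_\varepsilon,\frac{p+\alpha\nabla\rho(x_\varepsilon)}\mu\Big)\le0,\qquad w_2(z_\varepsilon)+H(z_\varepsilon,p)\ge0 .$$
Multiply the first by $\mu$ and subtract the second. By ($H_2$),
$$\lambda\big(\mu w_1(x_\varepsilon)-w_2(z_\varepsilon)\big)\le(1-\mu)K_0+K_1|x_\varepsilon-z_\varepsilon|+L\frac{|x_\varepsilon-z_\varepsilon|^2}\varepsilon+\alpha F .$$
In the limit, $\lambda(S-\alpha)\le(1-\mu)K_0+\alpha F$. Letting $\alpha\to0$ completes the comparison. The last assertion follows from Theorem 3. □

*Remark 3. The positivity of $C_a$ is used only in (5.1), and it can be dispensed with. By ($H_4$), mollifying a function of $d(\cdot,D)$ gives a bounded $C^1$ function $\psi\ge0$ with bounded gradient, equal to $0$ on $D$ and to $C_0+C'$ on $A$. Replace $\mu w_1$ by $\mu w_1-(1-\mu)\psi$ in $W$ and $\Phi$. Then (5.1) still holds, because $b+\psi(x)\ge C'$. The final estimate gains the term $(1-\mu)F\sup|\nabla\psi|$, which vanishes as $\mu\to1$.*
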